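\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\AM{{\mathcal A}}
\def\EM{{\mathcal E}}
\def\FM{{\mathcal F}}
\def\KM{{\mathcal K}}
\def\TM{{\mathcal T}}
\def\hb{\hat{b}}
\def\hmu{\hat{\mu}}
\def\la{\langle}
\def\ra{\rangle}

\title{The Price of Continuity in Sparse Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex penalties such as SCAD, MCP and KEP are designed to combine unbiasedness, sparsity and continuity, and these properties are usually verified in one dimension. We determine how far they can be combined for an arbitrary design matrix. Consider linear regression with $n$ observations, $p$ features and $k$ nonzero coefficients, where $n\ge k\log p$ and $p$ exceeds a fixed power of $2k$. Suppose that an estimator predicts at the minimax rate and that its fitted values are $L$-Lipschitz in the response, $L\ge2$. We prove that the number of variables it needs on the worst design is, up to constant factors,
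\[
\min\Big\{n,\; k+\frac{k^2\log p}{L}\Big\}.
\]
The price of continuity is thus quadratic in the sparsity. The upper bound is attained by a continuous version of best subset selection, which also has the oracle property. The lower bound applies to every estimator and uses no computational assumption. It rests on a design built from high-dimensional expanders. When accuracy is required for every response, continuity alone forces the same quadratic price.
\end{abstract}

\noindent{\bf Keywords:} nonconvex penalization, stability, best subset selection, degrees of freedom, high-dimensional expanders

\section{Introduction}

A sparse estimator should predict well, use few variables, and change little when the data change little. \citet{Breiman96} observed that best subset selection fails the last requirement. \citet{FanLi01} then asked for estimators that are at once unbiased, sparse and continuous. Their criteria have guided the design of penalties, including the smoothly clipped absolute deviation (SCAD) penalty and the minimax concave penalty (MCP) \citep{Zhang10,Mazumder11}.

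Our starting point is the kinetic energy plus (KEP) penalty of \citet{KEP}, which interpolates between the $\ell_1$ and $\ell_{1/2}$ penalties. These authors located the parameter value at which its thresholding rule stops being continuous. They also noticed that the tuning in their oracle theorem lies on the discontinuous side, while their experiments favor the continuous side. This raises the question of whether the conflict belongs to one penalty or to sparse estimation itself.

For well-conditioned designs, continuity costs little. The fitted values of the lasso are $1$-Lipschitz, and under eigenvalue conditions it attains the prediction rate $\sigma^2k\log p/n$ with $O(k)$ variables \citep{Bickel09}. For arbitrary designs, two kinds of estimators are known to attain this rate. Best subset selection \citep{FosterGeorge94,Raskutti11} is sparse but discontinuous. Exponential weighting \citep{Rigollet11} is continuous but dense.

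In this paper we determine the whole trade-off between these extremes. First, we construct an estimator with $L$-Lipschitz fitted values that attains the rate on every design and selects $O(k+k^2\log p/L)$ variables on average. Under the identifiability condition used for best subset selection, it equals the oracle least squares estimator with high probability. Second, we prove that no estimator can be sparser on all designs. This lower bound is our main result. A count of degrees of freedom suggests that $k\log p$ variables should suffice for constant $L$, and the true answer is larger by a factor of $k$. In particular, when $k\log p\ll n\le k^2\log p/L$, there are designs on which best subset selection predicts consistently with $k$ variables, while every $L$-Lipschitz estimator of comparable accuracy needs a constant fraction of $n$ variables.

Earlier lower bounds for ill-conditioned designs restrict the estimator in other ways. They concern polynomial-time methods under complexity assumptions \citep{ZWJ14,Foster15}, local minima of separable penalties \citep{ZWJ17}, or convex penalties \citep{Bellec18}. \citet{Xu12} showed that an algorithm which discards duplicated features cannot be uniformly stable, and \citet{Chakraborty26} studied minimax risks under stability constraints. Both perturb a single observation, and neither gives the model size that stability requires. In approximation theory, continuous and Lipschitz methods were studied by \citet{DeVore89} and \citet{Cohen22}. They count the parameters of an unrestricted decoder, whereas we count columns of the given design. \citet{Kainen99} showed that exactly best approximation from a nonconvex set cannot be continuous. To our knowledge, no quadratic lower bound was known in any of these settings.

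Section~\ref{sec:problem} formulates the problem and states the answer. Section~\ref{sec:css} defines the estimator and Section~\ref{sec:upper} gives its statistical properties. Section~\ref{sec:lower} presents the lower bounds. Section~\ref{sec:rel} relates the results to KEP and MCP, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Formulations}\label{sec:problem}

We consider the linear model
\[
y=Xb^*+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n),
\]
where $X\in\RB^{n\times p}$ is fixed, $p\ge3$, and $\sigma>0$ is known. The vector $b^*$ is $k$-sparse, that is, $\|b^*\|_0\le k$ with $k\ge1$. We write $\|\cdot\|$ for the Euclidean norm. For $T\subset\{1,\dots,p\}$, $X_T$ is the submatrix with columns in $T$, and $P_T$ is the orthogonal projection onto its range. The letters $c,C$ denote positive absolute constants, and $c_A$ denotes a positive constant depending only on $A$.

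An estimator is a Borel map $\hb:\RB^n\to\RB^p$, which may depend on $X$, $\sigma$ and $k$. We call it \emph{$L$-stable} if
\[
\|X\hb(y)-X\hb(y')\|\le L\|y-y'\|\qquad\text{for all }y,y'.
\]
We call it \emph{$A$-accurate} if
\[
\EB\|X\hb-Xb^*\|^2\le A\sigma^2k\log p\qquad\text{for all $k$-sparse }b^*.
\]
Stability is a quantitative form of continuity. Accuracy contains a weak form of unbiasedness, since the bound holds however large the coefficients are. Neither notion is affected by rescaling the columns. Two questions arise.
\begin{enumerate}
\item[(1)] Does every design admit a sparse estimator that is stable and accurate, and that has the oracle property when the true model is identifiable?
\item[(2)] How many variables must a stable and accurate estimator select?
\end{enumerate}
To make the second question precise, define
\[
\mathsf S_A(n,p,k,L)=\sup_{X\in\RB^{n\times p}}\ \inf_{\hb}\ \sup_{\|b^*\|_0\le k}\ \EB\|\hb\|_0,
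\]
where the infimum is over all $L$-stable, $A$-accurate estimators.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, whenever $A\ge400$, $L\ge2$, $p\ge(2k)^{C_0}$ and $n\ge k\log p$,
\[
c_A\min\Big\{n,\,k+\frac{k^2\log p}{L}\Big\}\;\le\;\mathsf S_A(n,p,k,L)\;\le\;4000\min\Big\{n,\,k+\frac{k^2\log p}{L}\Big\}.
\]
\end{theorem}

We have made no attempt to optimize the constants.

\section{Continuous Subset Selection}\label{sec:css}

Let $\lambda=100\sigma^2\log p$. Give each model $T$ a cost $c_T\in[\lambda|T|,\lambda|T|+\sigma^2]$. The freedom in $c_T$ serves only to remove degeneracies. Let $\TM(z)$ be the set of models that minimize $\|z-P_Tz\|^2+c_T$. The function
\[
\varphi(z)=\tfrac12\max_T\big\{\|P_Tz\|^2-c_T\big\}
\]
is convex, and its subdifferential is $\partial\varphi(z)=\mathrm{conv}\{P_Tz:T\in\TM(z)\}$. Thus $\partial\varphi$ is best subset selection with its jumps filled in.

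Fix $L\ge2$ and put $\nu=1/L$. Given $y$, we solve
\begin{equation}\label{eq:css}
y=(1-\nu)z+\nu\hmu,\qquad \hmu=\sum_{T\in\TM(z)}\theta_TP_Tz
\end{equation}
for $z$, $\hmu$ and a probability vector $\theta$ supported on $\TM(z)$. The \emph{continuous subset selection} (CSS) estimator is
\[
\hb(y)=\sum_T\theta_T\,X_T^{+}z,
\]
where $X_T^+$ is the pseudoinverse and $X_T^+z$ is padded with zeros. Clearly $X\hb=\hmu$. The estimator does not depend on $k$.

\begin{proposition}\label{prop:css}
Let $X$ be arbitrary.
\begin{enumerate}
\item[\emph{(i)}] The system (\ref{eq:css}) has a solution. The pair $(z,\hmu)$ is unique, and $y\mapsto\hmu$ is monotone and $L$-Lipschitz.
\item[\emph{(ii)}] For Lebesgue-almost every choice of the costs, the points $P_Tz$, $T\in\TM(z)$, are affinely independent for every $z$. For such costs, $\theta$ is unique and $\hb$ is continuous on $\RB^n$.
\end{enumerate}
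\end{proposition}

From now on we fix costs as in (ii), so CSS is deterministic.

The construction uses familiar ideas. Equation (\ref{eq:css}) is the parametrization of a monotone operator due to \citet{Minty62}. In terms of the convex conjugate $\varphi^*$, it says that $\hmu$ minimizes
\[
\tfrac12\|y-\mu\|^2+(1-\nu)\big(\varphi^*(\mu)-\tfrac12\|\mu\|^2\big).
\]
This penalty is a quadratic envelope \citep{Carlsson19}, taken in the space of fitted values. The criterion is also close to $Q$-aggregation \citep{Dai12}. Our contribution on this side is the bound on the model size.

\section{Sparse Estimation Based on CSS}\label{sec:upper}

The following theorem answers the first question of Section~\ref{sec:problem}.

\begin{theorem}\label{thm:upper}
Let $X$ be arbitrary and let $b^*$ be $k$-sparse with support $T^*$. Then CSS has the following properties.
\begin{enumerate}
\item[\emph{(1)}] Accuracy: $\EB\|X\hb-Xb^*\|^2\le400\,\sigma^2k\log p$.
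\item[\emph{(2)}] Sparsity: $\EB\|\hb\|_0\le24k+4000\,k^2\log p/L$.
\item[\emph{(3)}] Oracle property: suppose that
\begin{equation}\label{eq:ident}
\|(I-P_T)Xb^*\|^2\ge400\,\sigma^2|T^*\setminus T|\log p\qquad\text{whenever }|T|\le5k.
\end{equation}
Then, with probability at least $1-4/p$, $\hb$ is the least squares estimator on $T^*$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks}
Condition (\ref{eq:ident}) is of the type used to prove selection consistency of best subset selection \citep{Shen12,Guo20}. The theorem remains true if $p$ is replaced everywhere, including in $\lambda$, by a larger integer, since one may append zero columns. Using $\max(n,p)$ gives the classical oracle property for fixed $p$.

Part (2) has a short explanation. Where CSS mixes $N$ models, the fitted vector moves at speed exactly $L$ in $N-1$ directions, so its divergence is at least $L(N-1)$. By the identity of \citet{Stein81}, the expected divergence is $O(k\log p)$. Hence about $1+k\log p/L$ models are mixed, each of size $O(k)$. The term $L(N-1)$ is a continuous counterpart of the search degrees of freedom of \citet{Tibshirani15} and \citet{Mikkelsen18}.

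\section{Lower Bounds}\label{sec:lower}

The argument above charges about $k$ new variables for each direction in which the fit can move. This looks wasteful, because a model with $s$ variables can move in $s$ directions. We show that the charge cannot be avoided.

\subsection{The Design}\label{sec:design}

For a subspace $W\subset\RB^p$ and $S\subset\{1,\dots,p\}$, let $W_S$ consist of the vectors of $W$ supported in $S$.

\begin{theorem}\label{thm:code}
There are absolute constants $C_0,C_1,c_1>0$ with the following property. If $p\ge(2k)^{C_0}$, then there exist an integer $D\in[c_1k\log p,\frac12k\log p]$, a subspace $W\subset\RB^p$ and a matrix $G\in\RB^{D\times p}$ such that
\begin{enumerate}
\item[\emph{(i)}] every $u\in\{0,1\}^D$ equals $Gb$ for some $k$-sparse $b\in W$;
\item[\emph{(ii)}] $\dim(GW_S)\le C_1|S|/k$ for every $S$.
\end{enumerate}
\end{theorem}

In the language of coding theory, we construct a real linear code with $p^{ck}$ words of weight at most $k$ whose $j$th generalized Hamming weight \citep{Wei91} is at least $cjk$ for $j\le D$. The construction starts from the direct product encoding on a high-dimensional expander \citep{DinurKaufman17,KO18} and thins its local alphabets at random. The last step is a unique-neighbor argument in the spirit of \citet{Sipser96}.

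We turn $(W,G)$ into a design as follows. Assume $n\ge k\log p$. Given an integer $1\le r\le D$, put $B=2^r$ and $d=\lfloor D/r\rfloor\le n/2$. Combine $d$ disjoint groups of $r$ rows of $G$, with weights $1,2,\dots,2^{r-1}$, into a matrix $G_r\in\RB^{d\times p}$. Let $H\in\RB^{(n-d)\times p}$ be the quotient map $\RB^p\to\RB^p/W$ followed by a generic linear map. Then $H$ vanishes on $W$, and every $b$ with $Hb=0$ and $\|b\|_0\le n/2$ belongs to $W$. Define
\begin{equation}\label{eq:design}
X=\begin{bmatrix}G_r\\ \tau H\end{bmatrix},\qquad E_S=G_rW_S,
\end{equation}
where $\tau>0$ is large. This design has two properties.
\begin{enumerate}
\item[(P1)] For every $u\in\{0,\dots,B-1\}^d$, each multiple of $(u,0)$ equals $Xb$ for a $k$-sparse $b$.
\item[(P2)] We have $\dim E_S\le C_1|S|/k$. If $|S|\le n/2$ and $(u,u')$ lies in the range of $X_S$, then $\mathrm{dist}(u,E_S)\le\zeta\|u'\|$. Here $\zeta\to0$ as $\tau\to\infty$, uniformly in $S$.
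\end{enumerate}
To see the distance bound, write $(u,u')=X_Sb$ and note that $b-\tau^{-1}H_S^+u'\in W_S$.

\subsection{Stable Estimators}

\begin{theorem}\label{thm:lower}
Let $A\ge1$, $p\ge(2k)^{C_0}$ and $n\ge k\log p$. There is a design $X\in\RB^{n\times p}$ with the following property. For every $L\ge1$ and every $L$-stable estimator, there is a $k$-sparse $b^*$ for which the event
\[
\|X\hb-Xb^*\|^2\le A\sigma^2k\log p\quad\text{and}\quad\|\hb\|_0\le c\min\Big\{n,\frac{k^2\log p}{L\log(2A)}\Big\}
\]
has probability at most $3\exp(-c_Ak\log p/L)$.
\end{theorem}

When $L\ll k\log p$, a stable estimator is therefore almost never both accurate and sparse at this $b^*$. We can now complete the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Proposition~\ref{prop:css} and Theorem~\ref{thm:upper}. To get the bound $n$, express the fitted vector of CSS in a fixed basis of columns.

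For the lower bound, first take $k$ orthonormal columns and let the other columns vanish. As the $k$ coefficients tend to infinity, an accurate estimator omits each of them with probability tending to zero. Hence $\mathsf S_A\ge k$. Next apply Theorem~\ref{thm:lower} with $4A$ in place of $A$. If its probability bound exceeds $1/4$, then $k\ge c_Ak^2\log p/L$ and we are done. Otherwise, by Markov's inequality, an $A$-accurate estimator selects more than $c_A\min\{n,k^2\log p/L\}$ variables with probability at least $1/2$.
\end{proof}

\paragraph{Remarks}
The proof of Theorem~\ref{thm:lower} draws $b^*$ from a fixed prior. It therefore also covers randomized estimators that are $L$-stable for each value of the random seed.

The constant $C_0$ is very large, but the price is polynomial as soon as $p\ge k^{1+\varepsilon}$ for a fixed $\varepsilon\in(0,1]$ and $k$ is large. Let $k_1\le k$ be the largest integer with $(2k_1)^{C_0}\le\lfloor p/k\rfloor$, so that $k_1\ge k^{c\varepsilon}$. Take the direct sum of $\lfloor k/k_1\rfloor$ copies of $(W,G)$ with parameters $(k_1,\lfloor p/k\rfloor)$. It satisfies Theorem~\ref{thm:code}(i) with $D$ of order $k\log p$, and (ii) with $k_1$ in place of $k$. The same proof then gives Theorem~\ref{thm:lower} with $kk_1$ in place of $k^2$ and with constants depending on $\varepsilon$.

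\subsection{Continuous Estimators}

Continuity with no Lipschitz bound does not constrain the risk, since an estimator can be modified on a set of very small probability. It becomes a real constraint when accuracy is required for every response:
\begin{equation}\label{eq:robust}
\|X\hb(y)-Xb\|\le A\big(\|y-Xb\|+\sigma\big)\qquad\text{for all $y$ and all $k$-sparse $b$}.
\end{equation}
The best subset of size $k$ satisfies (\ref{eq:robust}) with $A=2$.

\begin{theorem}\label{thm:top}
Let $A\ge4$.
\begin{enumerate}
\item[\emph{(i)}] For every design there is a continuous $\hb$ that satisfies (\ref{eq:robust}) and has $\|\hb(y)\|_0\le\min\{n,Ck^2\log p\}$ for all $y$.
\item[\emph{(ii)}] If $p\ge(2k)^{C_0}$ and $n\ge k\log p$, there is a design on which every $\hb$ satisfying (\ref{eq:robust}), with $X\hb$ continuous, has $\|\hb(y)\|_0\ge c_A\min\{n,k^2\log p\}$ for some $y$.
\end{enumerate}
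\end{theorem}

\section{Relationships with KEP and MCP}\label{sec:rel}

The KEP penalty is $\frac\eta\alpha(\sqrt{1+2\alpha|b|}-1)$. When $\eta\alpha<1$, the positive branch of its thresholding rule inverts the map $b\mapsto b+\eta(1+2\alpha b)^{-1/2}$, whose smallest slope is $1-\eta\alpha$. On an orthonormal design, KEP is therefore $L$-stable with
\[
L=\frac1{1-\eta\alpha}.
\]
The same formula holds for MCP in the parametrization of \citet{KEP}. The transition they found at $\eta\alpha=1$ corresponds to $L=\infty$.

For an orthonormal design and $c_T=\lambda|T|$, the system (\ref{eq:css}) separates over coordinates. Inputs of magnitude below $(1-\nu)\sqrt\lambda$ are set to zero, those above $\sqrt\lambda$ are left unchanged, and the rule is linear in between. This is the MCP rule with $\eta=(1-\nu)\sqrt\lambda$ and $\alpha=1/\sqrt\lambda$. So CSS extends MCP to correlated designs while keeping its Lipschitz constant.

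On orthonormal designs, both penalties reach a constant $L$ with $O(k)$ variables. Theorem~\ref{thm:lower} shows that no penalty, tuning rule or algorithm can do this on all designs. To remain accurate with $O(k)$ variables when $n\gg k$, the Lipschitz constant must be at least of order $k\log p$, and by Theorem~\ref{thm:upper} this order suffices.

\section{Conclusion}\label{sec:concl}

Continuity is compatible with the minimax prediction rate on every design, and with the oracle property under the usual identifiability condition. Its cost is paid in model size, and the worst-case size is $\min\{n,k+k^2\log p/L\}$ up to constants.

These results describe statistical limits. CSS searches over all subsets, and we make no claim that it can be computed efficiently. The lower bound concerns specially constructed, ill-conditioned designs. For $k^{1+\varepsilon}\le p<(2k)^{C_0}$ we have shown that the price is polynomial in $k$, but we have not determined its exponent.

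\appendix

\section{The Proof of Proposition~\ref{prop:css}}

(i) The system (\ref{eq:css}) is the optimality condition for minimizing the strongly convex function $\frac{1-\nu}2\|z\|^2+\nu\varphi(z)-\la y,z\ra$. So $z$ exists and is unique, and it determines $\hmu$. For two responses, monotonicity of $\partial\varphi$ gives
\[
\la y-y',\hmu-\hmu'\ra=(1-\nu)\la z-z',\hmu-\hmu'\ra+\nu\|\hmu-\hmu'\|^2\ge\nu\|\hmu-\hmu'\|^2.
\]
Thus $\hmu$ is monotone and $L$-Lipschitz.

(ii) For each nonempty family $\TM$ of models, consider the smooth map
\[
(z,s)\mapsto\big(s-\|z-P_Tz\|^2\big)_{T\in\TM},\qquad (z,s)\in\RB^n\times\RB.
\]
By Sard's theorem, for almost all costs, $(c_T)_{T\in\TM}$ is a regular value for every $\TM$. Given $z$, take $\TM=\TM(z)$ and let $s$ be the minimum value of the criterion. Then $(z,s)$ is mapped to $(c_T)_{T\in\TM}$, so the gradients $(2P_Tz-2z,1)$, $T\in\TM(z)$, are linearly independent. This is the asserted affine independence, and it makes $\theta$ unique.

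Let $y_j\to y$. Then $z(y_j)\to z(y)$ by (i). Every limit point of $\theta(y_j)$ is supported on $\TM(z(y))$ and solves (\ref{eq:css}) at $y$, so it equals $\theta(y)$. Hence $\theta$ and $\hb$ are continuous. \qed

\section{The Proof of Theorem~\ref{thm:upper}}

By scaling we take $\sigma=1$. Put $\mu^*=Xb^*$, $a=1/(1-\nu)\in(1,2]$, $\delta=\hmu-\mu^*$ and $\delta_T=P_Tz-\mu^*$. Then
\[
\delta=\sum_T\theta_T\delta_T,\qquad z-\mu^*=a\epsilon-(a-1)\delta.
\]
Let $\xi_T=\|P_{T\cup T^*}\epsilon\|^2$ and $Z=\max_T(\xi_T-6|T|\log p-2k)_+$. Since $\EB e^{\xi_T/4}\le2^{(|T|+k)/2}$,
\[
\EB e^{Z/4}\le1+\sum_T(\sqrt2\,p^{-3/2})^{|T|}\le1+e<4.
\]
Thus $\EB Z\le6$ and $\Pr(Z>4\log p)\le4/p$. Put $R=3\lambda k+16Z$. Then $\EB R\le4\lambda k$, and $R\le4\lambda k$ when $Z\le4\log p$.

\paragraph{Accuracy.}
For $T\in\TM(z)$, comparison with $T^*$ gives $\|z-P_Tz\|^2+\lambda|T|\le\|z-\mu^*\|^2+\lambda k+1$. Expanding the square, we get
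\[
\|\delta_T\|^2+\lambda|T|+2(a-1)\la\delta,\delta_T\ra\le2a\la\epsilon,\delta_T\ra+\lambda k+1.
\]
Moreover,
\[
2a\la\epsilon,\delta_T\ra\le\tfrac12\|\delta_T\|^2+8\xi_T\le\tfrac12\|\delta_T\|^2+\tfrac12\lambda|T|+16k+8Z.
\]
Therefore
\begin{equation}\label{eq:basic}
\|\delta_T\|^2+\lambda|T|+4(a-1)\la\delta,\delta_T\ra\le R.
\end{equation}
Averaging with the weights $\theta_T$ makes the last term on the left nonnegative, so
\begin{equation}\label{eq:avg}
\|\delta\|^2\le\sum_T\theta_T\big(\|\delta_T\|^2+\lambda|T|\big)\le R.
\end{equation}
This proves (1).

\paragraph{Sparsity.}
By (\ref{eq:basic}) and (\ref{eq:avg}), $\lambda|T|\le R+4\|\delta\|^2\le5R$. So when $Z\le4\log p$, every $T\in\TM(z)$ has at most $20k$ elements.

Let $N(y)$ be the number of positive weights. The differences of the corresponding points $P_Tz$ span a space of dimension $N-1$. For every sufficiently small $u$ in this space, $\hmu(y)+u\in\partial\varphi(z)$. By uniqueness in (\ref{eq:css}),
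\[
\hmu(y+\nu u)=\hmu(y)+u.
\]
Wherever the Jacobian $J$ of $\hmu$ exists, it therefore acts on this space as multiplication by $L$. Monotonicity gives $\la u,Ju\ra\ge0$ for all $u\in\RB^n$. Hence $\mathrm{tr}\,J\ge L(N-1)$. Stein's identity for Lipschitz maps and (\ref{eq:avg}) now give
\[
L\,\EB(N-1)\le\EB\la\epsilon,\delta\ra\le\EB\sum_T\theta_T\big(\tfrac14\|\delta_T\|^2+\xi_T\big)\le\EB\big(\tfrac14R+2k+Z\big)\le\tfrac12\EB R\le2\lambda k.
\]
Consequently $\EB\|\hb\|_0\le20k(1+2\lambda k/L)+p\cdot4/p$, which proves (2).

\paragraph{Oracle property.}
Let $z^*=P_{T^*}y+a(I-P_{T^*})y$. If $\TM(z^*)=\{T^*\}$, then $(z^*,P_{T^*}y)$ solves (\ref{eq:css}), and $\hb=X_{T^*}^+y$. It remains to bound the probability of this event.

We have $z^*=\mu^*+\tilde\epsilon$, where $\tilde\epsilon$ is centered Gaussian with covariance at most $4I$. For $T\ne T^*$, put $i=|T\setminus T^*|$, $j=|T^*\setminus T|$ and $U=T\cup T^*$. The projections $P=P_U-P_T$ and $P=P_U-P_{T^*}$ have rank at most $i+j$. Each of them satisfies
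\[
\Pr\big(\|P\tilde\epsilon\|^2>32(i+j)\log p\big)\le(\sqrt2\,p^{-2})^{i+j}.
\]
At most $p^m/m!$ models have $i+j=m$. So none of these events occurs, except with probability at most $2(e^{\sqrt2/p}-1)\le4/p$. In that case the criterion of $T$ at $z^*$ exceeds that of $T^*$ by
\begin{align*}
&\|(I-P_T)\mu^*+(P_U-P_T)\tilde\epsilon\|^2-\|(P_U-P_{T^*})\tilde\epsilon\|^2+c_T-c_{T^*}\\
&\qquad\ge\tfrac12\|(I-P_T)\mu^*\|^2+(36i-164j)\log p-1.
\end{align*}
If $i\ge5j$, then $i\ge1$ and the right side is at least $3i\log p-1>0$. Otherwise $j\ge1$ and $|T|\le5k$, and by (\ref{eq:ident}) it is at least $36j\log p-1>0$. This proves (3). \qed

\section{The Proof of Theorem~\ref{thm:code}}

\subsection{High-Dimensional Expanders}

We use the following result of \citet{KO18}, stated as Theorem~1.4 in the full version of their paper; see also \citet{Harsha19}. Let $h'\ge3$ and let $q_0>(h'-2)^2$ be a prime power. For each $s\ge h'$ there is a pure simplicial complex whose top faces have $h'$ vertices, with the following properties.
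\begin{itemize}
\item The vertices are the cosets of $h'$ subgroups of $\mathrm{SL}_{h'}(\mathbb F_{q_0}[x]/(x^s))$, whose orders do not depend on $s$.
\item Each vertex lies in exactly $Q$ top faces, where $Q$ does not depend on $s$.
\item For every face with at most $h'-2$ vertices, including the empty face, the random walk on the graph of its link has second eigenvalue at most $1/(\sqrt{q_0}-h'+2)$. The edge weights are induced by the uniform distribution on top faces.
\end{itemize}

\begin{lemma}\label{lem:hdx}
For every $h\ge3$ and $\gamma>0$ there are integers $t$ and $k_0$ with the following property. For each $k\ge k_0$ there are a set $V$ with $k/k_0\le|V|\le k$ and a multiset $\FM$ of $h$-element subsets of $V$, called faces, such that
\begin{enumerate}
\item[\emph{(i)}] each vertex lies in exactly $t$ faces;
\item[\emph{(ii)}] if $(w_0,\dots,w_{h-1})$ is a uniformly random face in uniformly random order and $i<j$, then, conditionally on $w_0,\dots,w_{i-1}$, all real functions $f,g$ satisfy
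\[
|\mathrm{Cov}(f(w_i),g(w_j))|\le\gamma\sqrt{\mathrm{Var}f(w_i)\,\mathrm{Var}\,g(w_j)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $h'\ge h+1/\gamma$, and take $q_0$ so large that the eigenvalue bound above is at most $\gamma$. Let $\FM$ contain every $h$-element subset of every top face, with multiplicity. Then (i) holds with $t=Q\binom{h'-1}{h-1}$. Increasing $s$ by one multiplies $|V|$ by a fixed factor, which gives $k_0$.

The sequence in (ii) is the beginning of a randomly ordered top face $(w_0,\dots,w_{h'-1})$. Given $w_0,\dots,w_{i-1}$, the pair $(w_i,w_j)$ is a random edge of their link. The nontrivial eigenvalues of this link are at most $\gamma$. They are at least $-1/(h'-i-1)\ge-\gamma$, because the exchangeable sum $\sum_{l=i}^{h'-1}f(w_l)$ has nonnegative variance. This proves (ii).
\end{proof}

Fix an absolute constant $h\ge48$ so large that
\[
(1-\beta)^{h-1}\le h^{-2},\qquad\text{where }\phi=\frac1{24\log_2h},\quad\beta=\frac{\phi^2}8.
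\]
Apply Lemma~\ref{lem:hdx} with $\gamma=h^{-4}$. Then $t$ and $k_0$ are absolute constants. Set
\[
c_1=\frac1{80hk_0},\qquad C_1=2k_0,\qquad D=\lceil c_1k\log p\rceil.
\]
We take $C_0$ large enough for all the inequalities below, including $D\le\frac12k\log p$.

If $k<k_0$, then $2^D\le p$. In this case take $W=\RB^p$, and let the columns of $G$ include all of $\{0,1\}^D$. Both claims are immediate. From now on $k\ge k_0$.

Let $q$ be the largest power of two with $q^t\le\sqrt p$, and put $\ell_0=q^{1/(4h)}/3$. Since $p\ge(2k)^{C_0}$,
\begin{equation}\label{eq:params}
kq^t\le p,\qquad q\ge p^{1/(4t)},\qquad q^{t/(6h)}\ge2,\qquad \ell_0\ge kD.
\end{equation}
Let $\rho(v,w)=\Pr(w_1=w\mid w_0=v)$. This matrix is symmetric and stochastic, and its second eigenvalue is at most $\gamma$.

\subsection{Lists of Labels}

Let $\FM_v$ denote the faces containing $v$, and let $\FM_{vw}$ denote those containing both $v$ and $w$. Repeated faces count as distinct. A \emph{label} at $v$ is an element $a\in[q]^{\FM_v}$, where $[q]=\{0,\dots,q-1\}$. A \emph{list} at $v$ is a set $\Lambda$ of labels.

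For a face $x\in\FM_v$, let $n_x(\Lambda)$ be the number of distinct symbols $a_x$ with $a\in\Lambda$. For a neighbor $w$ of $v$, partition $\Lambda$ into \emph{$w$-classes} according to the restriction to $\FM_{vw}$, and let $N_w(\Lambda)$ be the number of classes. We measure collisions by
\[
\kappa(\Lambda)=\sum_w\rho(v,w)\big(|\Lambda|-N_w(\Lambda)\big).
\]
We call $\Lambda$ \emph{degenerate} if $|\Lambda|\ge2$ and
\[
\frac1t\sum_{x\in\FM_v}\big(n_x(\Lambda)-1\big)\le\frac{|\Lambda|-1}{4h}.
\]

\begin{lemma}\label{lem:list}
If a list $\Lambda$ has no degenerate sublist, then $\kappa(\Lambda)\le|\Lambda|/12$.
\end{lemma}

\begin{proof}
Let $\psi(j)=\phi\log_2\min(j,h^2)$, so that $\psi\le1/12$. Suppose that $\kappa(\Lambda)>|\Lambda|/12$. Replace $\Lambda$ by a minimal nonempty sublist with $\kappa(\Lambda)>|\Lambda|\psi(|\Lambda|)$. Its size $\ell$ is at least $2$. We show that it is degenerate.

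\emph{Step 1: the list expands.}
Let $\Pi_w$ be the orthogonal projection on $\RB^\Lambda$ that averages over $w$-classes, and let $\bar\Pi=\sum_w\rho(v,w)\Pi_w$. Let $\Gamma\subset\Lambda$ be nonempty with $|\Gamma|\le\min(\ell,h^2)/2$, and write $\Gamma^c=\Lambda\setminus\Gamma$. Then $\psi(|\Gamma|)\le\psi(\ell)-\phi$, so minimality gives
\[
\kappa(\Lambda)-\kappa(\Gamma)-\kappa(\Gamma^c)\ge\phi|\Gamma|.
\]
The left side is the $\rho(v,\cdot)$-average number of $w$-classes that meet both $\Gamma$ and $\Gamma^c$. A class with $i\ge1$ elements in $\Gamma$ and $j\ge1$ in $\Gamma^c$ contributes $ij/(i+j)\ge1/2$ to $\la1_\Gamma,\Pi_w1_{\Gamma^c}\ra$. Hence
\[
\la1_\Gamma,\bar\Pi1_{\Gamma^c}\ra\ge\tfrac\phi2|\Gamma|.
\]
Put $\EM(g)=\la g,(I-\bar\Pi)g\ra$. By Cheeger's inequality, $\EM(g)\ge\frac12(\phi/2)^2\|g\|^2=\beta\|g\|^2$ for every $g\ge0$ with at most $\min(\ell,h^2)/2$ nonzero entries. It follows that every probability vector $f$ on $\Lambda$ satisfies
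\begin{equation}\label{eq:nash}
\EM(f)\ge\beta\big(\|f\|^2-1/\ell-4/h^2\big).
\end{equation}
Indeed, if $\ell\le h^2$, apply the inequality to the positive and negative parts of $f$ minus its median. This gives $\EM(f)\ge\beta(\|f\|^2-1/\ell)$. If $\ell>h^2$, apply it to $g=(f-2/h^2)_+$, for which $\EM(f)\ge\EM(g)$ and $\|g\|^2\ge\|f\|^2-4/h^2$.

\emph{Step 2: the vertices of one face mix the list.}
Draw a randomly ordered face $x=(w_0,\dots,w_{h-1})$ conditioned on $w_0=v$. Put $M_j=\Pi_{w_j}\cdots\Pi_{w_1}$, with $M_0=I$, and let $e_j=\EB\|M_j\|_F^2$. With $Y=M_jM_j^T$ and the Frobenius inner product,
\[
e_{j+1}=\EB\la Y,\Pi_{w_{j+1}}\ra.
\]
Both matrices have Frobenius norm at most $\sqrt\ell$. Let $Y_i=\EB(Y\mid w_1,\dots,w_i)$. Given $w_1,\dots,w_{i-1}$, the difference $Y_i-Y_{i-1}$ is a centered function of $w_i$. Applying Lemma~\ref{lem:hdx}(ii) to each entry, and then the Cauchy--Schwarz inequality, we get
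\[
\big|\EB\la Y_i-Y_{i-1},\Pi_{w_{j+1}}\ra\big|\le\gamma\ell,\qquad1\le i\le j.
\]
Summing over $i$ gives $e_{j+1}\le\EB\,\mathrm{tr}(M_j^T\bar\Pi M_j)+h\gamma\ell$. The $\ell$ columns of $M_j$ are probability vectors, so (\ref{eq:nash}) yields
\[
e_{j+1}\le(1-\beta)e_j+\beta(1+4\ell/h^2)+h\gamma\ell.
\]
Since $e_0=\ell$, we conclude that $e_{h-1}\le1+6\ell/h^2$.

\emph{Step 3: few symbols remain.}
The face $x$ belongs to every $\FM_{vw_j}$. Thus each function of the symbol $a_x$ is fixed by every $\Pi_{w_j}$, and hence by $M_{h-1}$. These functions form a space of dimension $n_x(\Lambda)$, so $n_x(\Lambda)\le\|M_{h-1}\|_F^2$. As $x$ is uniform on $\FM_v$,
\[
\frac1t\sum_{x\in\FM_v}\big(n_x(\Lambda)-1\big)\le\frac{6\ell}{h^2}\le\frac{12(\ell-1)}{h^2}\le\frac{\ell-1}{4h}.
\]
So $\Lambda$ is degenerate, a contradiction.
\end{proof}

\subsection{Thinning the Labels}

\begin{lemma}\label{lem:thin}
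There are sets $\AM_v\subset[q]^{\FM_v}$, containing no degenerate list of size at most $\ell_0$, such that
\[
\Omega=\big\{\omega\in[q]^{\FM}:\ \omega|_{\FM_v}\in\AM_v\text{ for all }v\in V\big\}
\]
has at least $q^{|\FM|/3}$ elements.
\end{lemma}

\begin{proof}
Mark each label at each vertex independently with probability $q^{-t/(2h)}$. Let $\AM_v$ consist of the marked labels at $v$ that belong to no fully marked degenerate list of size at most $\ell_0$.

Fix a label $a$. We count the degenerate lists of size $\ell$ that contain it, ordering each list with $a$ first. For each of the other $\ell-1$ members and each $x\in\FM_v$, record the first member that has the same symbol at $x$. There are at most $\ell^{t(\ell-1)}$ possible records. Given the record, it remains to specify $\sum_x(n_x-1)\le t(\ell-1)/(4h)$ symbols. So, given that $a$ is marked, the probability that $a\notin\AM_v$ is at most
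\[
\sum_{2\le\ell\le\ell_0}\big(\ell\,q^{1/(4h)}q^{-1/(2h)}\big)^{t(\ell-1)}\le\sum_{\ell\ge2}3^{-(\ell-1)}=\frac12.
\]
The sets $\AM_v$ are independent, and $|\FM|=|V|t/h$. By (\ref{eq:params}),
\[
\EB|\Omega|\ge q^{|\FM|}\big(\tfrac12q^{-t/(2h)}\big)^{|V|}=q^{|\FM|/2}\,2^{-|V|}\ge q^{|\FM|/3}.
\]
Some realization attains this bound.
\end{proof}

\subsection{The Subspace}

Index coordinates by the pairs $(v,a)$ with $a\in\AM_v$. By (\ref{eq:params}) there are at most $p$ pairs. Let $W$ consist of the vectors $b\in\RB^p$ that vanish on the unused coordinates and satisfy
\begin{equation}\label{eq:W}
\sum_{a\in\AM_v:\ a|_{\FM_{vw}}=\xi}b_{v,a}\;=\sum_{a'\in\AM_w:\ a'|_{\FM_{vw}}=\xi}b_{w,a'}
\end{equation}
for all neighbors $v,w$ and all $\xi\in[q]^{\FM_{vw}}$.

\paragraph{Proof of (i).}
For $\omega\in\Omega$, let $b^\omega$ be the indicator of $\{(v,\omega|_{\FM_v}):v\in V\}$. It is $k$-sparse and belongs to $W$. Write $\omega$ as a string of
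\[
m=|\FM|\log_2q\ge\frac{k\log p}{4hk_0}
\]
bits. Each bit is a linear functional of $b^\omega$, since a function $g$ of $\omega_x$ equals $\sum_ag(a_x)b^\omega_{v,a}$ for any $v\in x$. Moreover,
\[
|\Omega|\ge2^{m/3}>\sum_{i\le m/20}\binom mi,
\]
because the binary entropy of $1/20$ is less than $0.29$. By the Sauer--Shelah lemma \citep{Sauer72}, there are more than $m/20$ bit positions on which $\Omega$ realizes every pattern. Since $m/20\ge c_1k\log p$, we can take $D$ of the corresponding functionals as the rows of $G$.

\paragraph{Proof of (ii).}
If $|S|>\ell_0$, then $\dim GW_S\le D\le|S|/k$. For $|S|\le\ell_0$ we prove, by induction on $|S|$, that
\begin{equation}\label{eq:ghw}
\dim W_S\le2|S|/|V|.
\end{equation}
This implies (ii), because $|V|\ge k/k_0$. After removing the coordinates that vanish identically on $W_S$, we may assume that there are none and that $S$ is nonempty. Let $\Lambda_v=\{a:(v,a)\in S\}$. Lemmas~\ref{lem:list} and~\ref{lem:thin} give $\kappa(\Lambda_v)\le|\Lambda_v|/12$.

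Define a graph on $S$ as follows. For neighbors $v,w$, join $(v,a)$ to $(w,a')$ if $a$ and $a'$ have the same restriction to $\FM_{vw}$ and no other member of $\Lambda_v$ or $\Lambda_w$ has this restriction. By (\ref{eq:W}), every $b\in W_S$ is constant on each connected component.

Say that $(v,a)\in S$ \emph{misses} $w$ if it is joined to no label at $w$. This can happen in two ways.
\begin{itemize}
\item The $w$-class of $a$ in $\Lambda_v$ has at least two members. There are at most $2(|\Lambda_v|-N_w(\Lambda_v))$ such labels.
\item The label $a$ is alone in its class, but the class in $\Lambda_w$ with the same restriction is not a singleton. That class is nonempty, since otherwise (\ref{eq:W}) would force $b_{v,a}=0$ on $W_S$. So there are at most $|\Lambda_w|-N_v(\Lambda_w)$ such labels.
\end{itemize}
Give each miss the weight $\rho(v,w)$. By the symmetry of $\rho$, the total weight is at most $3\sum_v\kappa(\Lambda_v)\le|S|/4$. Hence some component $\KM$ has misses of total weight at most $|\KM|/4$.

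Let $f(v)$ be the number of elements of $\KM$ at $v$. The edges between $\Lambda_v$ and $\Lambda_w$ form a matching, so at least $(f(v)-f(w))_+$ of these elements miss $w$. Therefore
\[
\sum_{v,w}\rho(v,w)\big(f(v)-f(w)\big)_+\le\frac14\sum_vf(v).
\]
Write both sides as sums over the level sets $\{f\ge j\}$, $j\ge1$. Some nonempty level set $U$ then satisfies
\[
\frac{|U|}4\ge\sum_{v\in U,\,w\notin U}\rho(v,w)\ge(1-\gamma)|U|\Big(1-\frac{|U|}{|V|}\Big),
\]
where the second inequality follows from the spectral gap of $\rho$. Hence $|\KM|\ge|U|\ge|V|/2$. The vectors of $W_S$ are constant on $\KM$, so $\dim W_S\le1+\dim W_{S\setminus\KM}$. The induction hypothesis now gives (\ref{eq:ghw}). \qed

\section{The Proof of Theorem~\ref{thm:lower}}

We first construct a prior on a short grid whose Gaussian smoothing has small Fisher information.

\begin{lemma}\label{lem:fisher}
For each integer $B\ge2$ there is a random variable $U$ on $B^{-1/2}\{0,\dots,B-1\}$ such that the density $f_1$ of $Y=U+\epsilon$, with $\epsilon\sim N(0,1)$ independent of $U$, satisfies $\int(f_1')^2/f_1\le144/B$.
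\end{lemma}

\begin{proof}
Put $\delta=B^{-1/2}$, $\Pr(U=j\delta)=\frac2B\sin^2(\pi j/B)$ and $g=\sqrt{f_1}$. The square roots of the probability vectors of $U$ and $U+\delta$ are at Euclidean distance at most $\sqrt2\pi/B$. Convolution does not increase the Hellinger distance, so $\|g(\cdot+\delta)-g\|_{L^2}\le\sqrt2\pi/B$. Moreover,
\[
g''/g=\tfrac12\EB(\epsilon^2-1\mid Y)-\tfrac14\big(\EB(\epsilon\mid Y)\big)^2,
\]
which gives $\|g''\|_{L^2}\le\sqrt2/2+\sqrt3/4<2$. By Taylor's formula,
\[
\|g'\|_{L^2}\le\frac{\sqrt2\pi}{B\delta}+\frac\delta2\|g''\|_{L^2}\le\frac6{\sqrt B}.
\]
The Fisher information equals $4\|g'\|_{L^2}^2$.
\end{proof}

Take $\sigma=1$. Put $r=\lceil C\log(2A)\rceil$, $B=2^r$ and $K=4Ar/c_1+4$, where $C$ is so large that $144/B\le1/(128K)$. If $r>D$, then $k\log p$ is bounded in terms of $A$, and the theorem is trivial for small $c_A$. Otherwise use the design (\ref{eq:design}), with $\tau$ so large that $\zeta\le1/(kd)$. Note that $d\ge c_1k\log p/(2r)$.

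Let $U\in\RB^d$ have independent coordinates as in Lemma~\ref{lem:fisher}. By (P1), $(U,0)=Xb^*$ for a random $k$-sparse $b^*$. The response is $y=(Y,\epsilon')$, where $Y=U+\epsilon$ has density $f=f_1^{\otimes d}$, and $\epsilon\in\RB^d$ and $\epsilon'\in\RB^{n-d}$ are the two blocks of the noise. Let $F(Y)$ be the first $d$ coordinates of $X\hb(Y,\epsilon')$. For each fixed $\epsilon'$, the map $F$ is $L$-Lipschitz. Let $J$ be its Jacobian at $Y$, and let $\|J\|_*$ be the sum of the singular values of $J$.

\paragraph{Step 1: a small model has a small Jacobian.}
On the set of responses where $\hb$ has support $S$, the Lipschitz map $(I-P_S)X\hb$ vanishes. Its derivative therefore vanishes almost everywhere on that set. So, almost surely, the Jacobian of $X\hb$ takes values in the range of $X_S$, where $S$ is the selected model. If $1\le|S|\le n/2$, then by (P2) $J$ is the sum of a matrix of norm at most $L$ with range in $E_S$ and a matrix of norm at most $\zeta L$. Hence
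\begin{equation}\label{eq:nuc}
\|J\|_*\le L\dim E_S+d\zeta L\le(C_1+1)L|S|/k.
\end{equation}
If $S$ is empty, then $J=0$.

\paragraph{Step 2: a change of variables.}
Put $s=\min\{1/(2L),1/(8K)\}$ and
\[
\Psi(x)=\frac{x-sF(x)}{1-s}=x+\frac s{1-s}\big(x-F(x)\big).
\]
This map is Lipschitz, and it is injective because $sL\le1/2$. The area formula gives $\int f(\Psi(x))|\det\nabla\Psi(x)|\,dx\le1$ for each $\epsilon'$. That is, $\EB\,\Xi\le1$, where
\[
\Xi=\frac{f(\Psi(Y))}{f(Y)}\,(1-s)^{-d}\,|\det(I-sJ)|.
\]
Let $\sigma_i(J)$ be the singular values of $J$. By Weyl's inequality and $s\sigma_i(J)\le1/2$,
\[
|\det(I-sJ)|\ge\prod_i\big(1-s\sigma_i(J)\big)\ge\exp(-2s\|J\|_*).
\]
Also $\nabla^2\log f=\mathrm{Cov}(U\mid Y)-I\succeq-I$. With $e=Y-F(Y)$, Taylor's formula and $s/(1-s)\le2s$ now give
\begin{equation}\label{eq:xi}
\log\Xi\ge sd-2s\|\nabla\log f(Y)\|\,\|e\|-2s^2\|e\|^2-2s\|J\|_*.
\end{equation}

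\paragraph{Step 3: conclusion.}
Consider the two conditions
\begin{equation}\label{eq:typ}
\|\epsilon\|^2\le2d,\qquad\|\nabla\log f(Y)\|^2\le d/(64K).
\end{equation}
Each fails with probability at most $e^{-c_Ad}$, by Bernstein's inequality. For the second condition, note that the variables $(\log f_1)'(Y_i)^2=(\EB(\epsilon_i\mid Y_i))^2$ are independent and have mean at most $1/(128K)$. By Jensen's inequality they are subexponential with an absolute constant.

Suppose that (\ref{eq:typ}) and the event in the theorem both hold. Then
\[
\|e\|^2\le2Ak\log p+4d\le Kd.
\]
If the absolute constant $c$ is small enough, then $|S|\le n/2$ and (\ref{eq:nuc}) gives $\|J\|_*\le d/8$. Each of the three subtracted terms in (\ref{eq:xi}) is then at most $sd/4$, so $\Xi\ge e^{sd/4}$. By Markov's inequality this has probability at most $e^{-sd/4}$.

Averaged over $b^*$, the event in the theorem thus has probability at most
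\[
e^{-sd/4}+2e^{-c_Ad}\le3\exp(-c_Ak\log p/L),
\]
after decreasing $c_A$. Some value of $b^*$ satisfies the same bound. \qed

\section{The Proof of Theorem~\ref{thm:top}}

(i) We combine a random projection with Kirszbraun's extension theorem, as \citet{Cohen22} do. For some $m\le Ck\log p$ there is a linear map $\Phi:\RB^n\to\RB^m$ such that
\[
\tfrac12\|Xb\|\le\|\Phi Xb\|\le\|Xb\|\qquad\text{whenever }\|b\|_0\le2k.
\]
A scaled Gaussian matrix has this property, by a union bound over at most $p^{2k}$ subspaces of dimension at most $2k$ \citep{Baraniuk08}. Extend the restriction of $\Phi$ to $\{Xb:\|b\|_0\le k\}$ to a $1$-Lipschitz map $\tilde\Phi:\RB^n\to\RB^m$.

Triangulate $\RB^m$ periodically, with simplices of diameter at most $\sigma$. At each vertex $z$ choose a $k$-sparse $b_z$ that minimizes $\|z-\Phi Xb_z\|$. Interpolate linearly, and let $\hb(y)$ be the value at $\tilde\Phi(y)$. This map is continuous and has at most $k(m+1)$ nonzero entries. If $b$ is $k$-sparse and $z$ is a vertex of a simplex containing $\tilde\Phi(y)$, then
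\[
\|Xb_z-Xb\|\le2\|\Phi X(b_z-b)\|\le4\|z-\Phi Xb\|\le4\big(\sigma+\|y-Xb\|\big).
\]
Averaging over the vertices gives (\ref{eq:robust}). If $n<k(m+1)$, express $X\hb$ in a fixed basis of columns.

\medskip
(ii) Take $\sigma=1$, and let $r$ be the least integer with $B=2^r\ge10A$. If $r>D$, then $k^2\log p$ is bounded in terms of $A$, and the claim is trivial for any nonzero design. Otherwise use the design (\ref{eq:design}). Suppose, for a contradiction, that
\[
\|\hb(y)\|_0\le s_0:=\min\{n/2,\ kd/(4C_1)\}\qquad\text{for all }y.
\]
For $x\in[0,B-1]^d$, let $F(x)$ be the first $d$ coordinates of $X\hb(x,0)$. Some grid point lies within $\sqrt d/2$ of $x$. So (P1) and (\ref{eq:robust}) give
\begin{equation}\label{eq:near}
\|X\hb(x,0)-(x,0)\|\le2A\sqrt d.
\end{equation}
By (P2), $F(x)$ lies within $2A\sqrt d\,\zeta$ of a space $E_S$ with $|S|\le s_0$. These spaces have dimension at most $d/4$.

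Put $m=\lfloor d/2\rfloor$. Choose a linear map $\Phi:\RB^d\to\RB^m$ that is injective on $E_S+E_{S'}$ whenever $|S|,|S'|\le s_0$. There are finitely many such spaces, and neither they nor $\Phi$ depend on $\tau$ or on $\hb$. So $\tau$ can be fixed in advance, large enough that $\Phi F(x)=\Phi F(x')$ implies $\|F(x)-F(x')\|\le1$.

The $m$-skeleton of the cube $[0,B-1]^d$ is $(m-1)$-connected, and reflection in the center acts freely on it. By the Borsuk--Ulam theorem \citep[Section~5.3]{Matousek03}, it contains opposite points $x,x'$ with $\Phi F(x)=\Phi F(x')$. At least $d/2$ coordinates of $x$ equal $0$ or $B-1$. With (\ref{eq:near}) we obtain
\[
(B-1)\sqrt{d/2}\le\|x-x'\|\le4A\sqrt d+1.
\]
This contradicts $B\ge10A$. Hence $\|\hb(y)\|_0>s_0\ge c_A\min\{n,k^2\log p\}$ for some $y$. \qed

\end{document}
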